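# Minimax Estimation of the Personalized Dose-response Function with Many Weak and Some Invalid Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelian randomization typically offers many weak instrumental variables, an unknown few of which are invalid. Luo, Zhu, Zhang and Lin (2024) handled both features by dimension reduction. They stated a convergence rate for the personalized dose-response function in which the error of the reduction enters additively. We determine the minimax rate in their model, up to constant factors, for Gaussian instruments and a mildly ill-posed first stage. The rate is explicit in the sample size and in the number, overall strength and invalidity of the instruments. It shows exactly how many instruments can be used without loss, and that consistency remains possible with more instruments than observations. Our estimator requires neither consistent dimension reduction nor correct selection of the invalid instruments. We also show that the earlier rate cannot hold under its stated conditions.

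**Keywords:** causal inference, ill-posed inverse problem, many weak instruments, minimax rate, sufficient dimension reduction

## 1. Introduction

Instrumental variables (IV) allow the effect of a treatment to be learned despite unmeasured confounding. In genetic applications the candidate instruments are numerous, each explains little of the treatment, and some are invalid because they act on the response directly. For a linear effect these difficulties are well understood. Kang et al. (2016) identify the effect when the invalid instruments are a minority. With $p$ valid instruments and concentration parameter $m$, the effect can be estimated consistently if $m/\sqrt p\to\infty$ (Chao and Swanson, 2005). We ask what replaces these results when the effect is nonlinear and varies between subjects.

Let $Y$ be the response, $T$ the treatment and $X\in\mathbb R^p$ the candidate instruments. We observe $n$ independent copies of $(Y,T,X)$ from the model of Luo et al. (2024),

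$$Y=g(T,\gamma_0^\top X)+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad T\perp\!\!\!\perp X\mid\beta^\top X. \tag{1}$$

Here $\gamma_0\in\mathbb R^{p\times d}$ and $\beta\in\mathbb R^{p\times d_T}$ are unknown and have orthonormal columns. The nonzero rows of $\gamma_0$, at most $k$ in number, mark the invalid instruments. The target is the personalized dose-response function $h_0(t,x)=g(t,\gamma_0^\top x)$.

The main result of Luo et al., their Theorem 3, concerns fixed $p$ and twice differentiable $g$. With the best bandwidths, it bounds the error at a new observation by

$$O_P\{n^{-2/(d+d_T+4)}+e_n\}, \tag{2}$$

where $e_n$ is the assumed error of preliminary sufficient dimension reduction (SDR) estimators. Both terms need revision. The first ignores the ill-posedness of (1), and Appendix C shows that no estimator achieves (2) under the conditions of that theorem. The second is of order $(p/n)^{1/2}$ for the usual SDR methods when $\beta$ is dense, which turns out to overstate the cost of many instruments.

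To state our result, let $s$ be the smoothness of $g$, $a$ the degree of ill-posedness, and $\lambda\in(0,1]$ the overall strength of the instruments. With $b=2s+2a+d+1$, put

$$m=n\lambda^2,\quad \ell=\log(1+p/m),\quad N=\max\{m^{(d+1)/b},\,k\log p\},\quad J_0=(m/N)^{1/(2s+2a)}. \tag{3}$$

We prove that, in the same loss as (2), the minimax rate is

$$\mathcal R=\min(1,J_*^{-s}),\qquad J_*^2=\frac{\log(1+\ell J_0^2)}{\ell}. \tag{4}$$

The upper and lower bounds agree up to constants, and $p$, $k$ and $\lambda$ may all vary with $n$. For bounded $k$, the fixed-dimensional rate $m^{-s/b}$ is attainable if and only if $p=O(m^{1-2/b})$. Uniform consistency is possible if and only if $p\le m^{1+o(1)}$.

The fixed-dimensional exponent is of the familiar type in Hall and Horowitz (2005) and Chen and Reiss (2011); see Shen et al. (2025) for models with observed covariates. Our contribution is the joint dependence on $(p,k,\lambda)$. The closest minimax result is that of Han et al. (2026), who treat one observed, valid, weak instrument. We borrow their way of scaling the first stage. Wang et al. (2022) give convergence rates with instruments learned from high-dimensional data. Van der Laan et al. (2025) study linear functionals when a valid discrete instrument has many levels.

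The logarithm in (4) has a precedent outside IV analysis. Sawaya et al. (2024) regard an estimated single index as the true index plus Gaussian noise. For $p\asymp n$ they estimate a monotone link function at the deconvolution rate $(\log n)^{-s/2}$ of Fan and Truong (1993). We share that viewpoint. In (1), however, the noise is compounded with an unknown ill-posed operator and with unknown invalid instruments. Our lower bound also covers all estimators, whether or not they use an estimated index.

Our results replace (2) rather than formally generalize it. We assume that $X$ is standard normal, as in most simulations of Luo et al., whereas their theory assumes compact support. Our estimator uses the parameters of the model class and an exhaustive search, so we make no claim of computational efficiency.

Section 2 reviews the tools and Section 3 gives the assumptions. Sections 4 and 5 construct the estimator and prove the upper bound. Section 6 presents the lower bound and its consequences. We write $r=d_T$ and $Z=\beta^\top X$. The column space of a matrix is $\mathcal S(\cdot)$, and $P_{\mathcal A}$ is the orthogonal projection onto $\mathcal A$. The symbol $|\cdot|$ denotes a Euclidean norm, and $\|\cdot\|$ an $L_2$ or operator norm. Positive constants $c,C$ may change between occurrences and never depend on $(n,p,k,\lambda)$.

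## 2. A Review of the Technical Tools

For a subspace $\mathcal A$, let $L_2(\mathcal A)$ refer to the standard Gaussian measure on $\mathcal A$. If $u=\sum_{j\ge0}u_j$ is the decomposition by Hermite degree, set

$$\|u\|_{(a)}^2=\sum_j(1+j)^a\|u_j\|^2.$$

For integer $a$, this is equivalent to $\sum_{i\le a}\|\nabla^iu\|^2$, with constants free of the dimension.

Let $\mathcal A,\mathcal A'$ be $r$-dimensional, and let $\rho_1,\ldots,\rho_r$ be the cosines of their principal angles. Mehler's formula (Janson, 1997) describes conditional expectation from $L_2(\mathcal A)$ to $L_2(\mathcal A')$. In canonical coordinates, it multiplies the Hermite polynomial of multi-degree $(j_1,\ldots,j_r)$ by $\prod_i\rho_i^{j_i}$. It therefore increases none of the norms $\|\cdot\|_{(a)}$. If all $\rho_i\ge\rho$, splitting at degree $D$ gives

$$\|u\|\le\rho^{-D}\|E(u\mid P_{\mathcal A'}X)\|+D^{-a/2}\|u\|_{(a)}. \tag{5}$$

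For $\phi\in L_2[0,1]$, let $\|\phi\|_{-a}$ be its norm in the dual of the Sobolev space $H^a[0,1]$. Let $\Pi_J$ project onto splines on $J$ equal intervals, of a fixed order exceeding $\max(a,s)+1$. The Jackson and Bernstein inequalities (DeVore and Lorentz, 1993), together with duality, give

$$\|\Pi_J\phi\|\le CJ^a\|\phi\|_{-a},\quad \|\phi-\Pi_J\phi\|_{-a}\le CJ^{-a}\|\phi\|,\quad \|\phi-\Pi_J\phi\|\le CJ^{-s}\|\phi\|_{C^s}. \tag{6}$$

Finally, split $n$ independent copies of a variable with variance $\sigma^2$ into $B\le n$ equal blocks. The median of the block means is within $C\sigma(B/n)^{1/2}$ of the mean with probability at least $1-e^{-B/8}$ (Lugosi and Mendelson, 2019).

## 3. Regulation of the Instruments

Fix a large constant $C_0$. The first assumption is a quantitative form of the majority rule used by Kang et al. (2016) and Luo et al. (2024).

**Assumption 1** *The matrix $\gamma_0$ has at most $k$ nonzero rows. Deleting any $2k$ rows of $\beta$ leaves a matrix with smallest singular value at least $1/C_0$.*

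Every entry of $\beta$ may be of order $p^{-1/2}$. The direct effects of the invalid instruments may be arbitrarily small, so these instruments need not be detectable.

Next, fix a known bounded $\kappa:[0,1]\to\mathbb R^r$ such that $1,\kappa_1,\ldots,\kappa_r$ are linearly independent in $L_2[0,1]$. For $r=1$ one can take $\kappa(t)=t$. The following is a coverage condition of the kind used in inverse regression (Li, 1991).

**Assumption 2** *The smallest singular value of $M=E\{Z\kappa(T)^\top\}$ is at least $\lambda/C_0$.*

To quantify completeness, define $K\phi(z)=E\{\phi(T)\mid Z=z\}$ and $K_c\phi=K\phi-E\phi(T)$.

**Assumption 3** *For a fixed $a\ge2$ and all $\phi\in L_2[0,1]$,*

(a) $\lambda\|\phi\|_{-a}\le C_0\|K\phi(Z)\,1(|Z|\le C_0)\|$;

(b) $|E\phi(T)|+\lambda^{-1}\|K_c\phi\|\le C_0\|\phi\|_{-a}$;

(c) $\|K_c\phi\|_{(a)}\le C_0\lambda\|\phi\|$.

Parts (a) and (b) form a link condition in the sense of Chen and Reiss (2011), scaled by $\lambda$. Part (c) says that the first stage gains the corresponding $a$ derivatives. Part (b) also gives $\|M\|\le C\lambda$, so $m=n\lambda^2$ plays the role of the concentration parameter.

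Let $\mathcal P$ consist of all distributions satisfying (1), Assumptions 1–3, and the regularity conditions (C.1)–(C.4) in Appendix B. Explicit members are constructed in Appendix A.

## 4. Estimation of the First Stage

An index estimated from independent data still satisfies the moment restriction in (1), however inaccurate it is. Its error weakens the instrument, by an amount that (5) controls, but does not bias the moments. To handle invalidity we compare candidate functions in pairs, conditioning on the indices of both. Assumption 1 ensures that $Z$ still varies after this conditioning.

Fix $\delta\in(0,1)$, on which the constants may now depend, and choose $R$ with $P(\chi^2_{2d}>R^2)\le\delta$. Let $\eta=(N/m)^{1/2}=J_0^{-s-a}$ and

$$J=\lfloor c_1J_*\rfloor,\quad \rho=e^{-C_1\ell},\quad D=\lceil C_2J^2\rceil,\quad \tau=D^{a/2}\rho^{-D},\quad L=\lceil C_3(\tau\rho^{-r/2})^{1/a}\rceil. \tag{7}$$

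We choose $C_1,C_2,C_3$ large, in this order, and then $c_1\le1$ small. If $J=0$, then $\mathcal R\ge c_1^s$ and the zero estimator attains the rate. Assume therefore that $J\ge1$.

We have $J\le J_*\le J_0$ and $J_0^b\le m$, and hence $J_0^{a+r}\le m^{1/2}$ by (C.3). With $x=\ell J_0^2$, it follows that

$$\tau\rho^{-r/2}\Big(J^s\eta+\frac{L^r}{\sqrt m}\Big)\le Ce^{C\ell J^2}\frac J{J_0}\le Cc_1(1+x)^{Cc_1^2}\Big\{\frac{\log(1+x)}x\Big\}^{1/2}\le Cc_1. \tag{8}$$

The last step holds for small $c_1$ because $\log(1+x)\le x/\sqrt{1+x}$. In particular, $\eta/\rho$ and $(L^{2r}+N)/n$ are as small as we wish.

Take a $J^{-s}$-net of the Hölder ball in (C.2), in the supremum norm on $[0,1]\times\{|v|\le R\}$. Take also an $n^{-1}$-net of the $p\times d$ matrices with orthonormal columns and at most $k$ nonzero rows. Both nets are chosen inside the sets they cover. Their combinations form the set $\mathcal N$ of candidates $h(t,x)=\tilde g(t,\gamma^\top x)$.

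The first net can be chosen with logarithmic size at most $CJ^{d+1}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1), so

$$\log|\mathcal N|\le C\{J^{d+1}+k\log(np)\}\le CN. \tag{9}$$

For the last inequality, (C.4) gives $\log n\le C\log m$. If $p\ge m^{(d+1)/(2b)}$, then $\log m\le C\log p$. Otherwise $k\log m\le Cm^{(d+1)/b}$.

Split the sample into four parts of size $\lfloor n/4\rfloor$. For $i=1,2$, let $\widehat M_i$ be the average of $X\kappa(T)^\top$ in part $i$. For an ordered pair of candidates $(h,h')$ with matrices $(\gamma,\gamma')$, define

$$\mathcal W=\mathcal S(\gamma,\gamma'),\quad Q=I-P_{\mathcal W},\quad \mathcal V=\mathcal S(Q\widehat M_1),\quad \mathcal U=\mathcal W\oplus\mathcal V,\quad \mathcal B=\mathcal S(P_{\mathcal U}\widehat M_2).$$

We suppress the pair in the notation and write $W=P_{\mathcal W}X$. On $L_2(\mathcal V)$ let $\Lambda u=Eu+\lambda^{-1}(u-Eu)$. This operator is self-adjoint, fixes constants, and has norm at most $1/\lambda$. The rescaled first stage at $W=w$ is

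$$A_w:L_2[0,1]\to L_2(\mathcal V),\qquad A_w\phi=\Lambda\,E\{\phi(T)\mid P_{\mathcal U}X=w+\cdot\,\}.$$

To estimate it, take $1/4$-nets of two unit spheres: that of the range of $\Pi_L$, and that of the polynomials of degree at most $L^2$ in $L_2(\mathcal B)$. For $\phi$ and $u$ in these nets, estimate $E\{\phi(T)u(P_{\mathcal B}X)\}$ from part 3 by the median of $\lceil C(L^{2r}+N)\rceil$ block means. Let $\widehat K$ be a linear map between the two spaces that minimizes the largest discrepancy between $\langle\widehat K\phi,u\rangle$ and these estimates. Extend it by $\widehat K=\widehat K\Pi_L$, and put

$$\widehat A_w\phi=\Lambda\big[(\widehat K\phi)\{P_{\mathcal B}(w+\cdot\,)\}\big].$$

**Theorem 1** *The constants in (7) can be chosen so that, under every distribution in $\mathcal P$, the following holds with probability at least $1-2\delta$. For all pairs of candidates, all $w\in\mathcal W$ with $|w|\le R$, and all $\phi\in L_2[0,1]$,*

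$$\|\widehat A_w-A_w\|\le\frac1{4\tau},\qquad \|\Pi_J\phi\|\le\frac14\big(\tau^2\|\widehat A_w\phi\|^2+\|\phi\|^2\big)^{1/2}. \tag{10}$$

**Proof** We first control the subspaces. Since $X-\beta Z$ is independent of $(Z,T)$, the matrix $\Xi_i=\widehat M_i-\beta M$ has mean zero. With probability at least $1-\delta$, simultaneously for all pairs,

$$\|\Xi_1\|\le C\lambda(p/m)^{1/2},\qquad \|P_{\mathcal S(Q\beta)}\Xi_1\|+\|P_{\mathcal U}\Xi_2\|\le C\lambda\eta. \tag{11}$$

The first bound is Markov's inequality. In the second, each projection has bounded rank and is independent of the matrix it multiplies. The resulting coordinates are averages of sub-Gaussian variables. Since $\lambda\eta=(N/n)^{1/2}$, the claim follows from (9) and a union bound.

The projection $Q$ changes at most $2k$ coordinates, so $\beta^\top Q\beta\succeq C_0^{-2}I$. For a unit vector $e\in\mathbb R^r$, put $x=Q\beta Me$ and $y=Q\Xi_1e$. Then $|x|\ge c\lambda$ and $|x^\top y|\le C\lambda\eta|x|\le|x|^2/2$. Thus $x+y\in\mathcal V$ is nonzero, and its angle with $x$ has tangent at most $2|y|/|x|\le C(p/m)^{1/2}$. Consequently $\dim\mathcal V=r$. For large $C_1$, all principal cosines between $\mathcal V$ and $\mathcal S(Q\beta)$ are at least $(1+Cp/m)^{-1/2}\ge\rho$.

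It follows that $|P_{\mathcal V}\widehat M_2e|\ge\lambda(c\rho-C\eta)\ge c\lambda\rho$, whereas $|P_{\mathcal U}\widehat M_2e|\le C\lambda$. Moreover, $(P_{\mathcal U}-P_{\mathcal B})(\beta M+\Xi_2)=0$ by the definition of $\mathcal B$. Hence

$$\dim\mathcal B=r,\qquad |Qx|\ge c\rho|x|\ \ (x\in\mathcal B),\qquad \|(P_{\mathcal U}-P_{\mathcal B})\beta\|\le C\eta. \tag{12}$$

We next bound $\widehat A_w-A_w$. Let $\|\phi\|\le1$ and $K_{\mathcal B}\phi=E\{\phi(T)\mid P_{\mathcal B}X=\cdot\,\}$. By Mehler's formula, $K_{\mathcal B}$ inherits Assumption 3(b,c). Let $K_L\phi$ be the part of $K_{\mathcal B}\Pi_L\phi$ of degree at most $L^2$. By (6), the difference $K_{\mathcal B}\phi-K_L\phi$ is a constant of size at most $CL^{-a}$ plus a function of norm at most $C\lambda L^{-a}$.

Each product used to construct $\widehat K$ has second moment at most $C_0$, by (C.1). There are at most $\exp\{C(L^{2r}+N)\}$ such products. An operator norm is at most twice the maximum of the bilinear form over the two nets. Thus, with probability at least $1-\delta$, for all pairs,

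$$\|\widehat K-K_L\|\le C\lambda(L^r/\sqrt m+\eta).$$

By (12) and Lemma 1(i) in Appendix A, the substitution $u\mapsto u\{P_{\mathcal B}(w+\cdot)\}$ has norm at most $C\rho^{-r/2}$. It also fixes constants.

It remains to replace $\mathcal B$ by $\mathcal U$. Let $X'$ be an independent copy of $X$, and put

$$F_{\mathcal A}(x,x')=\beta^\top\{P_{\mathcal A}x+(I-P_{\mathcal A})x'\}.$$

Then $E\{\phi(T)\mid P_{\mathcal A}X=P_{\mathcal A}x\}=E\,K\phi\{F_{\mathcal A}(x,X')\}$. The maps $F_{\mathcal U}$ and $F_{\mathcal B}$ are contractions and differ by at most $C\eta$. Given $W$, the covariance of $F_{\mathcal U}(X,X')$ is $\beta^\top Q\beta$. Lemma 1(iii) and Jensen's inequality show that the two conditional means differ, in $L_2(\mathcal V)$ at $W=w$, by at most $C\eta\|K_c\phi\|_{(2)}\le C\lambda\eta$. Applying $\Lambda$ and adding the three errors gives

$$\|\widehat A_w-A_w\|\le C\rho^{-r/2}(L^{-a}+L^r/\sqrt m+\eta).$$

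By (7) and (8), this is at most $1/(4\tau)$ for large $C_3$ and small $c_1$.

Finally, for arbitrary $\phi$ let $u=K\phi(\beta^\top w+\beta^\top QX)$, regarded as an element of $L_2\{\mathcal S(Q\beta)\}$. Write $\bar u=Eu$ and $u_c=u-\bar u$. Apply Assumption 3(a) to $\phi-\bar u$ and Assumption 3(c) to $\phi$. With Lemma 1(i,ii), these yield

$$\|\phi\|_{-a}\le C(|\bar u|+\lambda^{-1}\|u_c\|),\qquad \|u_c\|_{(a)}\le C\lambda\|\phi\|.$$

Also $\|A_w\phi\|^2=\bar u^2+\lambda^{-2}\|E(u_c\mid P_{\mathcal V}X)\|^2$. Hence (5) and (6) give

$$\|\Pi_J\phi\|\le CJ^aD^{-a/2}(\tau\|A_w\phi\|+\|\phi\|).$$

The constant here does not depend on $C_2$. Taking $C_2$ large and using the first bound in (10) proves the second. □

## 5. Estimation of the Personalized Dose-response Function

We now construct, for each pair of candidates, an instrument that detects their difference. We then select the candidate whose residual is least correlated with its instruments. Selection from a net by pairwise test functions goes back to Yatracos (1985), and Dikkala et al. (2020) use adversarial test functions for conditional moments.

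For a pair $(h,h')$, let $\Delta_w=h(\cdot,w)-h'(\cdot,w)$. By (6), there is a constant $C_4$ such that $\|\Delta_w-\Pi_J\Delta_w\|\le C_4J^{-s}/4$ for all pairs and all $w$. Set

$$\mathcal D=\{w\in\mathcal W:|w|\le R,\ \|\Delta_w\|>C_4J^{-s}\}.$$

For $w\in\mathcal D$ define

$$\xi_w=\Delta_w/\|\Delta_w\|,\qquad \psi_w=\widehat A_w(\widehat A_w^*\widehat A_w+\tau^{-2}I)^{-1}\xi_w, \tag{13}$$

and let $\psi_w=0$ otherwise. The instrument for this pair is $\Psi_{h,h'}(X)=(\Lambda\psi_W)(P_{\mathcal V}X)$.

**Algorithm 1** Estimation of $h_0$

*Step 1.* Construct every $\Psi_{h,h'}$ from the first three parts of the sample.

*Step 2.* From part 4, estimate $E[\{Y-h(T,X)\}\Psi_{h,h'}(X)]$ by the median of $\lceil CN\rceil$ block means. Call the result $\widehat\theta(h,h')$.

*Step 3.* Return a candidate $\widehat h\in\mathcal N$ minimizing $\max_{h'}|\widehat\theta(h,h')|$.

**Theorem 2** *Let $(\widetilde T,\widetilde X)$ be an independent copy of $(T,X)$. There is a constant $C_\delta$, not depending on $(n,p,k,\lambda)$, such that*

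$$\sup_{P\in\mathcal P}P\{|\widehat h(\widetilde T,\widetilde X)-g(\widetilde T,\gamma_0^\top\widetilde X)|>C_\delta\mathcal R\}\le5\delta.$$

*Moreover, a single estimator, not depending on $\delta$, has error $O_P(\mathcal R)$ uniformly over $\mathcal P$.*

**Proof** Condition on the first three parts of the sample and suppose that (10) holds. We first show that, for $w\in\mathcal D$,

$$\|\psi_w\|\le\tau/2,\qquad \|A_w^*\psi_w\|\le2,\qquad \langle\xi_w,A_w^*\psi_w\rangle\ge1/2. \tag{14}$$

The first bound follows from $x/(x^2+\tau^{-2})\le\tau/2$. Let $\phi=(I+\tau^2\widehat A_w^*\widehat A_w)^{-1}\xi_w$. Then $\widehat A_w^*\psi_w=\xi_w-\phi$ has norm at most one. By (10), it differs from $A_w^*\psi_w$ by at most $1/8$, which gives the second bound.

For the third, put $\sigma^2=\langle\phi,\xi_w\rangle=\|\phi\|^2+\tau^2\|\widehat A_w\phi\|^2$. By (10) and the definition of $\mathcal D$,

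$$\sigma^2\le\|\Pi_J\phi\|+\|\phi\|\,\|\xi_w-\Pi_J\xi_w\|\le\sigma/4+\sigma/4.$$

Thus $\sigma^2\le1/4$ and $\langle\xi_w,A_w^*\psi_w\rangle\ge1-1/4-1/8$, proving (14).

By (14), $E\Psi_{h,h'}^2\le\tau^2/\lambda^2$. By (C.2), $E\{(Y-h)^2\mid X\}\le C$. Therefore (9) and (8) imply that, with probability at least $1-\delta$, every estimate in Step 2 has error at most

$$C(\tau/\lambda)(N/n)^{1/2}=C\tau\eta\le CJ^{-s}.$$

We work on this event from now on.

For any bounded $u(t,w)$, the self-adjointness of $\Lambda$ gives

$$E\{u(T,W)\Psi_{h,h'}\mid W=w\}=\langle u(\cdot,w),A_w^*\psi_w\rangle. \tag{15}$$

Let $h_*(t,x)=g_*(t,\gamma_*^\top x)$ be formed from the net points nearest to $g$ and $\gamma_0$. Consider any pair containing $h_*$, with instrument $\Psi$, and decompose

$$Y-h_*=\epsilon+\{g(T,\gamma_0^\top X)-g(T,\gamma_*^\top X)\}+(g-g_*)(T,\gamma_*^\top W).$$

The first term is orthogonal to $\Psi$. The second has norm at most $C/n$, so its inner product with $\Psi$ is at most $C\tau/(n\lambda)\le C\tau\eta$ in absolute value. The third is bounded by $J^{-s}$ on $\{|W|\le R\}$, so it contributes at most $2J^{-s}$ by (14) and (15). Hence

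$$|E\{(Y-h_*)\Psi\}|\le CJ^{-s}. \tag{16}$$

The criterion in Step 3 is thus at most $CJ^{-s}$ at $h_*$, and therefore also at $\widehat h$. Now take the pair $(\widehat h,h_*)$ and hold the sample fixed. Combining (14)–(16), we obtain

$$\tfrac12E\{\|\Delta_W\|1_{\mathcal D}(W)\}\le E\{(\widehat h-h_*)\Psi\}=E\{(Y-h_*)\Psi\}-E\{(Y-\widehat h)\Psi\}\le CJ^{-s}.$$

On the rest of $\{|w|\le R\}$ we have $\|\Delta_w\|\le C_4J^{-s}$. The conditional density of $T$ is bounded, so the above approximation of $h_0$ by $h_*$ gives

$$E\{|\widehat h-h_0|\,1(|W|\le R)\}\le CJ^{-s}\le C\mathcal R.$$

Since $\dim\mathcal W\le2d$, we have $P(|W|>R)\le\delta$. Markov's inequality now proves the first assertion.

For the second, run the algorithm with $5\delta=2^{-i}$, $i\ge1$, obtaining estimators $\widehat h_i$ and constants $C^{(i)}$. At each $(t,x)$, find the least $i_0$ for which the closed intervals $\widehat h_i(t,x)\pm C^{(i)}\mathcal R$, $i\ge i_0$, have a common point. Report the least such point, or zero if no $i_0$ exists. With probability at least $1-2^{1-i}$, all intervals from the $i$th onward contain $h_0(\widetilde T,\widetilde X)$. The error is then at most $2C^{(i)}\mathcal R$. □

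## 6. Optimality of the Convergence Rate

The next theorem shows that (4) cannot be improved. It is proved in Appendix A.

**Theorem 3** *Suppose $C_0$ is sufficiently large. There is $c>0$ such that, for all sufficiently large $n$ and $p$ and all $(k,\lambda)$ satisfying (C.4),*

$$\inf_{\widehat h}\sup_{P\in\mathcal P}P\{|\widehat h(\widetilde T,\widetilde X)-g(\widetilde T,\gamma_0^\top\widetilde X)|>c\mathcal R\}\ge c.$$

*This remains true if $Y$ is binary and the conditional density of $T$ given $Z$ is known.*

For bounded $k$, Theorems 2 and 3 give the following rates.

| Number of instruments | Minimax rate |
|---|---|
| $p=O(m^{1-2/b})$ | $m^{-s/b}$ |
| $p\asymp m^u$, $\ 1-2/b<u\le1$ | $\{p/(m\log m)\}^{s/2}$ |
| $m\le p\le m^2$ | $\{\log(1+p/m)/\log m\}^{s/2}$ |

The boundary in the first row is exact, because $J_*\asymp J_0$ if and only if $\ell J_0^2=O(1)$. Also,

$$\frac{\log J_0^2}{\max(\ell,1)}\le J_*^2\le1+\frac{\log m}{\ell}.$$

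For bounded $k$, uniform consistency is therefore possible exactly when $\ell=o(\log m)$, that is, when $p\le m^{1+o(1)}$. This is much more restrictive than the condition $p=o(m^2)$ for a linear effect.

The ratio $m/p$ is the strength per instrument, which the first-stage $F$ statistic measures in linear models. Keeping this ratio at any fixed level allows only the rate $(\log m)^{-s/2}$. The rate $m^{-s/b}$ requires it to grow at least like $m^{2/b}$.

The cost of many instruments is nevertheless smaller than an additive SDR error would suggest. Take $s=a=2$ and $d=\lambda=1$. The rate $n^{-1/5}$ then persists up to $p=n^{4/5}$, where $(p/n)^{1/2}$ is already $n^{-1/10}$.

Invalid instruments cost nothing further as long as $k\log p\le m^{(d+1)/b}$. Beyond that point, $J_0^{-s}$ becomes $(k\log p/m)^{s/(2s+2a)}$. The usual price of sparsity is thus amplified by the ill-posedness.

## Appendix A. Complementary Proofs

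We begin with the lemma used in Theorem 1.

**Lemma 1** *Let $G$ be a standard Gaussian vector, $\mathcal W$ a subspace, $Q=I-P_{\mathcal W}$, and $w\in\mathcal W$ with $|w|\le R$. Let $F$ be a linear map into $\mathbb R^r$ with $\|F\|\le1$ and $FQF^\top\succeq\sigma^2I$. Write $u_F=u\{F(w+QG)\}$.*

*(i) The density of $F(w+QG)$ relative to $N(0,I_r)$ is at most $\sigma^{-r}e^{R^2/2}$. On $\{|z|\le C_0\}$ it is bounded below by a positive constant.*

*(ii) We have $\|u_F\|_{(a)}\le C\|u\|_{(a)}$ for every fixed $a\ge0$.*

*(iii) If $\|F'\|\le1$ and $\|F'-F\|\le\sigma/2$, then $\|u_{F'}-u_F\|\le C\|F'-F\|\,\|u\|_{(2)}$.*

*The unspecified constants depend only on $\sigma,R,r,a,C_0$.*

**Proof** Put $\Theta=FQF^\top$ and write $z=Fw+\Theta^{1/2}x$. Then $z=F(w+y)$, where $y=QF^\top\Theta^{-1/2}x$ is orthogonal to $w$ and $|y|=|x|$. Thus $|z|^2\le R^2+|x|^2$. The density ratio is $(\det\Theta)^{-1/2}\exp\{(|z|^2-|x|^2)/2\}$, and $|x|\le(|z|+R)/\sigma$. This proves (i).

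For integer $a$, part (ii) follows from (i) and the chain rule. Interpolation between weighted $\ell_2$ spaces gives the other values.

For (iii), it suffices by (i) to consider polynomials $u$. Every $F_t=F+t(F'-F)$, $0\le t\le1$, satisfies the hypotheses with $\sigma/2$, and

$$u_{F'}-u_F=\int_0^1(\nabla u)_{F_t}^\top(F'-F)(w+QG)\,dt.$$

The Hermite recurrence gives $\|(e^\top G)v\|\le2|e|\,\|v\|_{(1)}$ for every vector $e$ and function $v$. Applying this inequality and (ii) to each component of $\nabla u$ proves (iii). □

For the lower bound, we need bounded oscillating functions whose Hermite coefficients of low degree vanish exactly.

**Lemma 2** *For each integer $j\ge10$ there is an entire function $e_j$, with $|e_j(z)|\le e^{-j^2/4}$ for $|\operatorname{Im}z|\le1$, such that $\zeta_j(z)=e^{\mathrm ijz}-e_j(z)$ is orthogonal under $N(0,1)$ to all polynomials of degree at most $j^2/100$.*

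**Proof** Let $D=\lfloor j^2/100\rfloor$. Let $\Phi_l$ be the Taylor coefficients at zero of $\Phi(x)=\exp(-j^2/2+jx-x^2/4)$, and define

$$e_j(z)=\sqrt2\,e^{z^2/2}\sum_{l\le D}\Phi_l(-\mathrm i\partial_z)^le^{-z^2}.$$

The Fourier transform of $\zeta_j$ times the normal density is $\{\Phi(x)-\sum_{l\le D}\Phi_lx^l\}e^{-x^2/4}$. Its derivatives of order at most $D$ vanish at zero, which gives the orthogonality.

Cauchy's estimate on a circle of radius $\sqrt D$ gives

$$|\Phi_l|\le D^{-l/2}\exp(-j^2/2+j\sqrt D+D/4).$$

For $|\operatorname{Im}z|\le1$ and $|y|=\sqrt D$, we have $\operatorname{Re}\{z^2/2-(z+y)^2\}\le D+(1+\sqrt D)^2\le5D$. A second use of Cauchy's estimate gives $|e^{z^2/2}\partial_z^le^{-z^2}|\le l!D^{-l/2}e^{5D}$. Since $l!\le D^l$, summation yields

$$|e_j(z)|\le\exp(-j^2/2+j\sqrt D+7D)\le e^{-j^2/4}.\qquad\square$$

We now construct the first stage. Put $\zeta_j(z)=e^{\mathrm ijz}$ for $1\le j<10$ and $\zeta_{-j}=\overline{\zeta_j}$. By linear independence, there are smooth functions $\tilde\kappa_l$ on $[0,1]$ with integral zero and $\langle\tilde\kappa_l,\kappa_{l'}\rangle=1(l=l')$. For small fixed $\alpha_1,\alpha_2>0$, let

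$$f(t\mid z)=1+\lambda\alpha_1\sum_{l=1}^r\tilde\kappa_l(t)\sin(z_l/2)+\lambda\alpha_2\sum_{j\ne0}|j|^{-a}\zeta_j(z_1)\Big(e^{-\mathrm ijt}-\int_0^1e^{-\mathrm ijt'}dt'\Big). \tag{17}$$

This is a density with $1/2\le f\le3/2$. Since $|\zeta_j'|\le C|j|$ and $a\ge2$, Parseval's identity gives

$$\|f(\cdot\mid z)-f(\cdot\mid z')\|\le C\lambda|z-z'|. \tag{18}$$

We have $M=\lambda\{\alpha_1e^{-1/8}I/2+O(\alpha_2)\}$, so Assumption 2 holds when $\alpha_2/\alpha_1$ is small.

To verify Assumption 3, write $\bar\phi=\int_0^1\phi$ and $\phi_j=\int_0^1(\phi-\bar\phi)e^{-\mathrm ijt}dt$. Then

$$K\phi=\bar\phi+\lambda\alpha_1\sum_l\langle\phi,\tilde\kappa_l\rangle\sin(z_l/2)+\lambda\alpha_2\sum_{j\ne0}|j|^{-a}\phi_j\zeta_j(z_1). \tag{19}$$

Functions in $H^a[0,1]$ extend boundedly to $2\pi$-periodic Sobolev functions. Hence $\|\phi\|_{-a}^2\asymp\bar\phi^2+\sum_{j\ne0}|j|^{-2a}|\phi_j|^2$.

Under the uniform distribution on $[-2\pi,2\pi]^r$, the functions $1$, $\sin(z_l/2)$ and $e^{\mathrm ijz_1}$ are orthogonal. The squared supremum norms of the corrections $\zeta_j-e^{\mathrm ij\cdot}$ sum to less than $1/4$. These facts give part (a). Parts (b) and (c) follow from

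$$\Big\|\sum_{j\ne0}x_j\zeta_j\Big\|_{(a')}^2\le C\sum_{j\ne0}|j|^{2a'}|x_j|^2,\qquad a'\in\{0,a\}. \tag{20}$$

For integer orders, (20) follows from Parseval's identity, boundedness of the periodized normal density, and Cauchy's estimates for the derivatives of $e_j$. Interpolation covers the remaining orders.

Next we place a prior on $\beta$. Take $r+2$ disjoint blocks of $p'=\lfloor p/(r+2)\rfloor$ coordinates, numbered $0,\ldots,r+1$. For $1\le l\le r$, let $\bar\beta_l$ equal $1/\sqrt{p'}$ on block $l$ and zero elsewhere. Let $\omega$ have independent symmetric entries $\pm1/\sqrt{p'}$ on block $r+1$ and vanish elsewhere. For a number $\vartheta\in(0,1]$ chosen below, set

$$\beta_1=(1-\vartheta^2)^{1/2}\bar\beta_1+\vartheta\omega,\qquad \beta_l=\bar\beta_l\quad(l\ge2).$$

The columns have disjoint supports and entries at most $1/\sqrt{p'}$ in absolute value. Since $2k/p'\le1/2$ for large $p$, the condition on $\beta$ in Assumption 1 holds.

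In the rest of this appendix, $J$ is an integer with $10\le J\le\sqrt m$, and $\alpha\le1/4$. Call $h(t,x)=g(t,\gamma^\top x)$ *admissible* if:

- $\gamma$ has orthonormal columns and at most $k$ nonzero rows, all in block 0;
- $g$ satisfies the Hölder bound in (C.2), and $|g|\le\alpha J^{-s}$;
- each $g(\cdot,v)$ is orthogonal to all $\tilde\kappa_l$ and to $e^{\mathrm ijt}$ for $|j|\le J$.

For such $h$, let $\mu_\beta(x)=\int h(t,x)f(t\mid\beta^\top x)dt$. Give $(Y,T)\in\{-1,1\}\times[0,1]$ the conditional density

$$q_\beta(y,t\mid x)=\tfrac12\{f(t\mid\beta^\top x)+y\mu_\beta(x)\}\ge\tfrac18. \tag{21}$$

Then $E(Y\mid X)=\mu_\beta(X)=E\{h(T,X)\mid X\}$, so this distribution belongs to $\mathcal P$ with $h_0=h$. Let $\bar P_h$ be the law of the sample averaged over the prior.

The next proof uses two independent posterior draws, a device familiar from Bayesian analyses of high-dimensional regression (for example, Barbier et al., 2019).

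**Lemma 3** *There is a choice of $\vartheta$, depending only on $p/m$ and fixed constants, such that every admissible $h$ satisfies*

$$\mathrm{KL}(\bar P_h,\bar P_0)\le C\alpha^2mJ^{-2s-2a}e^{-c\ell J^2}.$$

**Proof** Both measures give the same law to the treatments and instruments. Under $\bar P_0$, the responses are fair signs, independent of these variables and of one another.

Let $\pi_i$ be the posterior of $\beta$ under $\bar P_h$ given $(T_j,X_j)_{j\ne i}$ and $Y_1,\ldots,Y_{i-1}$. It is independent of $X_i$. By (21), the mean of $Y_i$ given these variables and $(T_i,X_i)$ is

$$\int\mu_\beta(X_i)\,d\pi_i\Big/\int f(T_i\mid\beta^\top X_i)\,d\pi_i.$$

The denominator is at least $1/2$. A sign with mean $x$ has divergence at most $x^2$ from a fair sign. The chain rule therefore gives

$$\mathrm{KL}(\bar P_h,\bar P_0)\le4\sum_{i=1}^nE\{\mu_\beta(X_i)\mu_{\beta'}(X_i)\},$$

where $\beta,\beta'$ are conditionally independent draws from $\pi_i$.

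Let $D=\lfloor J^2/100\rfloor\le m$. By (19), $\mu_\beta$ depends only on $(\beta_1^\top X,\gamma^\top X)$. By Lemma 2, its Hermite expansion in the first argument has no terms of degree at most $D$. Its squared norm is at most $C\lambda^2\alpha^2J^{-2s-2a}$, by (20). Since $\gamma^\top X$ is independent of $(\beta_1^\top X,\beta_1'^\top X)$, Mehler's formula yields

$$\mathrm{KL}(\bar P_h,\bar P_0)\le C\alpha^2mJ^{-2s-2a}\max_iE|\beta_1^\top\beta_1'|^D. \tag{22}$$

The two posterior draws have the same joint law as the true parameter and one posterior draw. Compare this law with the one in which the data are generated from $q_{\bar\beta}$, independently of $\omega$, and the same rule is used to draw $\omega'$. Under the latter law, Hoeffding's inequality bounds the probability of $|\omega^\top\omega'|>x$ by $2e^{-p'x^2/2}$.

By (18) and (21), the chi-square divergence of one observation from $q_\beta$ relative to $q_{\bar\beta}$ is at most $C\lambda^2|\beta_1-\bar\beta_1|^2\le C\lambda^2\vartheta^2$. The likelihood ratio of the sample thus has second moment at most $e^{Cm\vartheta^2}$. By the Cauchy–Schwarz inequality,

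$$P(|\omega^\top\omega'|>x)\le\sqrt2\exp(Cm\vartheta^2-p'x^2/4). \tag{23}$$

Suppose first that $p>C_5m$, with $C_5\ge2$ large. Take $\vartheta=1$ and $x=(m/p)^{1/4}$. Since $\sqrt{mp}\ge m\ell\ge D\ell$,

$$E|\beta_1^\top\beta_1'|^D\le(m/p)^{D/4}+\sqrt2e^{-c\sqrt{mp}}\le Ce^{-c\ell D}.$$

If $p\le C_5m$, take $\vartheta^2=c_2p/m\le1$ with $c_2$ small, and $x=1/2$. Since $p/m\ge\ell$ and $p\ge D\ell$,

$$E|\beta_1^\top\beta_1'|^D\le(1-\vartheta^2/2)^D+\sqrt2e^{-p'/32}\le Ce^{-c\ell D}.$$

Substituting these bounds into (22) proves the lemma. □

**Lemma 4** *For small fixed $\alpha$ and large $p$, there are two families of admissible functions, of logarithmic sizes at least $cJ^{d+1}$ and $ck\log p$, each with at least 16 members. Within each family, any two members differ by at least $c\alpha J^{-s}$ on a set of measure at least $c$ under $dt\otimes N(0,I_p)$. The constant $c$ does not depend on $\alpha$.*

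**Proof** For the first family, fix $\gamma$. Divide $[0,1]^{d+1}$ into $n_1=J_1^{d+1}$ equal cubes, where $J_1=2(2J+1+r)$. Place in each cube a rescaled copy of a fixed smooth product bump that equals one on the middle part. Give it height $\alpha J_1^{-s}\theta_i$, with $\theta\in[-1,1]^{n_1}$. The sum has Hölder norm at most $C\alpha$. Admissibility imposes at most $(2J+1+r)J_1^d$ real linear constraints, leaving a subspace of dimension $n_2\ge n_1/2$.

Vaaler's (1979) theorem states that every $n_2$-dimensional central section of $[-1,1]^{n_1}$ has volume at least $2^{n_2}$. A ball of radius $\sqrt{n_2}/5$ in that dimension has volume at most $(2\pi e/25)^{n_2/2}\le1$. A maximal $\sqrt{n_2}/5$-separated subset of the section therefore has at least $2^{n_2}$ points. Two such points have squared distance at least $n_1/50$, so they differ by more than $1/10$ in at least $n_1/400$ coordinates. This gives the first family.

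For the second, apply the same construction with $d=0$, and let $\phi$ be half the difference of two members. Then $|\phi|\ge c\alpha J^{-s}$ on a set of measure at least $c$.

A random $k$-subset of block 0 meets a given one in more than $k/2$ points with probability at most $2^k(k/p')^{k/2}$. Greedy selection thus gives at least $\{p'/(4k)\}^{k/2}\ge e^{ck\log p}$ subsets with pairwise intersections of size at most $k/2$. For each, let $\gamma_1$ be its normalized indicator, and complete $\gamma_1$ to $d$ orthonormal columns on the same support. Take $h(t,x)=\phi(t)\sin(\gamma_1^\top x)$. Two distinct indices are standard normal with correlation in $[0,1/2]$. Their sines therefore differ by at least $c$ with probability at least $c$, which gives the required separation. □

**Proof of Theorem 3** Let $J=\lceil C_6\max(J_*,1)\rceil$ with $C_6\ge10$ large. Since $J_*\le m^{1/b}$, we have $J\le\sqrt m$ for large $n$. With $x=\ell J_0^2$,

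$$(J_0/J)^2\le x/\log(1+x)\le1+x,\qquad e^{-c\ell J^2}\le(1+x)^{-cC_6^2}.$$

For large $C_6$, it follows that $(J_0/J)^ue^{-c\ell J^2}\le1$ for all $0\le u\le b$.

If $N=m^{(d+1)/b}$, then $m=J_0^b$, and Lemma 3 bounds each divergence by $C\alpha^2J^{d+1}$. In this case use the first family of Lemma 4. Otherwise $m=J_0^{2s+2a}k\log p$ and the bound is $C\alpha^2k\log p$, so use the second family. For small $\alpha$, each divergence is at most a quarter of the logarithmic size of the family. By Fano's inequality, every rule that selects a member has average error probability at least $1/2$ under the laws $\bar P_h$.

By the separation in Lemma 4, there is $c'>0$ with the following property: any function is within $c'J^{-s}$ of at most one member outside a set of measure less than $c'$. Every estimator thus defines a selection rule. With average probability at least $1/2$, its error exceeds $c'J^{-s}$ on a set of measure at least $c'$. Since $f\ge1/2$, the new observation falls in this set with conditional probability at least $c'/2$. Finally, $J^{-s}\asymp\mathcal R$, and the supremum over $\mathcal P$ dominates the average over $h$ and $\beta$. □

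## Appendix B. The Regularity Conditions

The quantities $s,a,d,r,\kappa,C_0$ and $\nu\in(0,1)$ are fixed, with $d,r\ge1$.

(C.1) $X\sim N(0,I_p)$, and $T\in[0,1]$ has conditional density $f(t\mid z)\le C_0$ given $Z=z$.

(C.2) The Hölder norm of $g$ of order $s\ge1$ on $[0,1]\times\mathbb R^d$, which includes the supremum norm, is at most $C_0$. Also $E(\epsilon^2\mid X)\le C_0$.

(C.3) $2r\le2s+d+1$. For $s=2$, this always permits $d_T\le3$.

(C.4) $n\lambda^2\ge n^\nu$ and $d\le k\le p^{1-\nu}$.

## Appendix C. Failure of the Rate (2) under Completeness Alone

Let $X$ be uniform on $[-1,1]^3$, let $Z=X_1+X_2+X_3$, and let $T\in[0,1]$ have conditional density

$$f(t\mid z)=1+\tfrac14\sum_{j\ge1}j^{-4}\cos\{2\pi j(t-z)\}.$$

For a sequence $\theta$ of signs, and an independent standard normal variable $G$, put

$$g_\theta(t,v)=v+\sum_{j\ge1}\theta_jj^{-4}\cos(2\pi jt),\qquad Y=X_1+\tfrac18\sum_{j\ge1}\theta_jj^{-8}\cos(2\pi jZ)+G.$$

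Then $E\{Y-g_\theta(T,X_1)\mid X\}=0$. Both $f$ and $g_\theta$ are twice continuously differentiable, and $1/2\le f\le3/2$. Only one of the three relevant instruments is invalid. Completeness holds because $Z$ covers a full period given $X_1$ and no Fourier coefficient of the kernel vanishes.

The SDR subspaces do not depend on $\theta$ and may be supplied without error. Up to centering, all conditions of Theorem 3 of Luo et al. (2024) are therefore met, and (2) asserts the rate $n^{-1/3}$ for every $\theta$.

Now take $j=\lceil n^{1/16}\rceil$. Reversing $\theta_j$ changes the law of the sample by at most $1/32$ in Kullback–Leibler divergence, and hence by at most $1/8$ in total variation. It changes $g_\theta(\widetilde T,\widetilde X_1)$ by at least $j^{-4}$ with probability at least $1/3$. Averaged over independent fair signs, any estimator thus has error at least $j^{-4}/2\asymp n^{-1/4}$ with probability at least $1/8$, for every $n$.

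If the error were $O_P(n^{-1/3})$ for each $\theta$, this average would tend to zero by dominated convergence. Hence, for every estimator, (2) fails at some fixed distribution satisfying those conditions.
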